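# A SHORT PROOF OF GRADIENT-BASED RANK-ONE RECOVERY IN THE LEAKY-RELU MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Gaussian Leaky-ReLU teacher–student model, the top singular dyad of the loss gradient approximates the next rank-one component of the target. This local residual-surrogate theorem is due to Anonymous (2026), whose proof uses Wedin's theorem, the arc-cosine kernel, Bernstein's inequality and a covering net. We give a self-contained proof that needs none of them. The perturbation bound is the sum of two optimality inequalities. The nonlinear bias is one integral over a planar wedge. The sampling error is controlled for the whole gradient matrix at once, by comparison with the square of a single Gaussian variable. We obtain the one-stage and all-stage statements at full strength, with the original bias constant and with explicit values for the unspecified constants.

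## 1 INTRODUCTION

A low-rank update can be learned in stages, by reading one rank-one direction from the current gradient, choosing its amplitude, and freezing it. Anonymous (2026), cited below as [LT], analyze this procedure for a single Leaky-ReLU layer. Their main result is a local residual-surrogate theorem ([LT, Proposition 4.5]). Its deterministic core is [LT, Theorem 4.1], and its multi-stage form is [LT, Theorem A.4]. We prove all three, including the two gradient estimates on which they rest.

**Problem statement.** At stage $k$, the learner sees a rescaled negative gradient $A_k$. It wants the top dyad of $\Delta_k^\star$, the matrix that exact deflation of the target would have left. The two matrices differ through nonlinear bias, sampling error, and the errors of earlier stages. The task is to bound the first two effects and convert the total into an error for the selected dyad.

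**What changes in the proof.** The original argument passes through several intermediate objects. It controls singular vectors before dyads, computes a kernel before its gradient, and bounds scalar projections before matrices. In each case we estimate the final object directly.

**Contributions.**

- We prove the dyad bound by lowering the top singular value to the second one. The top dyad remains a maximizer, and this fact gives the bound (Theorem 4.1).
- We isolate the bias using the symmetry $x\mapsto -x$ and evaluate it by one elementary integral (Lemma 4.2).
- We observe that the norm of a normalized sample gradient is at most a convex combination of squared standard Gaussians. This gives concentration without a net or a union bound over columns (Lemma 4.3).

Beyond calculus and basic properties of Gaussian vectors, the proofs use only the singular value decomposition and the inequalities of Cauchy–Schwarz, Jensen and Markov.

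## 2 RELATED WORK

**Sequential and gradient-based recovery.** The model, the algorithm, the recovery statements, and the division of the error into three parts belong to [LT]. Alizadeh Vandchali et al. (2025) study error propagation in the linear case. Zhang et al. (2025) analyze spectral initialization of LoRA from one gradient, including in a Gaussian ReLU model. We know of no earlier alternative proof of the theorem of [LT].

**Perturbation of singular vectors.** The standard tools are due to Davis & Kahan (1970) and Wedin (1972). Yu et al. (2015) give versions involving only the unperturbed gap. Closest to our argument is Vu & Lei (2012), who combine a curvature lemma for positive semidefinite matrices with optimality of the estimated eigenvector. We borrow that strategy. Lowering the top singular value supplies the curvature inequality directly for rectangular matrices.

**Gaussian ReLU gradients.** Cho & Saul (2009) compute the ReLU kernel, and Tian (2017) gives the population gradient in closed form. Our wedge integral reproduces the nonlinear term of Tian's formula. Splitting the activation into a linear part and an absolute value is also an existing device; see Soltanolkotabi (2017).

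**Concentration in Hilbert space.** The use of the hyperbolic cosine of a norm follows Pinelis (1994). Nguyen-Cung & Nguyen (2026) give a recent proof of this type for bounded summands, based on a Hessian estimate. Maurer & Pontil (2021, Proposition 4.2) treat summands with sub-exponential norm by the entropy method. We use two classical devices instead: symmetrization (see Ledoux & Talagrand, 1991) and the even-moment expansion familiar from Khintchine's inequality. Both are carried out in full below.

## 3 SETUP AND ALGORITHM

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. A *dyad* is a matrix $uv^\top$ with $\|u\|=\|v\|=1$. We have
$$\sigma_1(M)=\max_{D\text{ a dyad}}\langle M,D\rangle. \tag{1}$$
The maximizers are the products of leading singular pairs, and we call them the *top dyads* of $M$.

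Fix $\alpha\in[0,1)$, and put $\phi(z)=\max\{z,\alpha z\}$ and $\mu=(1+\alpha^2)/2$. The teacher is $W^\star=W_0+\Delta\in\mathbb R^{d\times m}$. The loss on an input $x\sim\mathcal N(0,I_d)$ is $\frac12\|\phi(W^\top x)-\phi(W^{\star\top}x)\|^2$, and its mean is $\mathcal L_{\rm pop}(W)$. In terms of the columns $w_j$ and $w_j^\star$, the sample gradient is
$$G(W,x)=xc^\top,\qquad c_j=\big(\phi(x^\top w_j)-\phi(x^\top w_j^\star)\big)\phi'(x^\top w_j), \tag{2}$$
where $\phi'(0)$ is any fixed number in $[\alpha,1]$. As in [LT], $\nabla\mathcal L_{\mathcal B}(W)$ is the average of $G(W,x)$ over a batch $\mathcal B$ of independent inputs, and $\nabla\mathcal L_{\rm pop}(W)=\mathbb E\,G(W,x)$.

Fix $\theta_0\in[0,\pi/2)$. The *sector condition* holds at $W$ if $w_j\ne0$ and $\angle(w_j,w_j^\star)\le\theta_0$ whenever $w_j^\star\neq0$. At such points, dominated convergence shows that $\mathbb E\,G(W,x)$ is the ordinary gradient of $\mathcal L_{\rm pop}$.

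**Algorithm 1 (direction-locked recovery, from [LT]).** Start at $W^{\langle1\rangle}=W_0$. For $k=1,\dots,r$:

1. Draw a fresh batch $\mathcal B_k$ and form $A_k=-\nabla\mathcal L_{\mathcal B_k}(W^{\langle k\rangle})/\mu$.
2. Choose a top dyad $\widehat D_k$ of $A_k$ and an amplitude $s_k\in\mathbb R$.
3. Set $U_k=s_k\widehat D_k$ and $W^{\langle k+1\rangle}=W^{\langle k\rangle}+U_k$.

Any rule for $s_k$ is allowed. It enters the bounds through $\varepsilon_{k,\rm amp}=|s_k-\sigma_1(A_k)|$.

The actual residual is $R_k=W^\star-W^{\langle k\rangle}$. The oracle residuals are defined by $\Delta_1^\star=\Delta$ and $\Delta_{k+1}^\star=\Delta_k^\star-U_k^\star$. Here $U_k^\star=\sigma_1(\Delta_k^\star)D_k^\star$, with $D_k^\star$ a top dyad of $\Delta_k^\star$. The oracle gap is $\mathcal T_k=\sigma_1(\Delta_k^\star)-\sigma_2(\Delta_k^\star)$.

## 4 THEORY

We state the deterministic bound first, followed by the gradient estimates and the recovery results. Appendix A contains all proofs.

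### 4.1 From a surrogate to its top dyad

**Theorem 4.1 (Dyad perturbation).** *Let $D$ and $\widehat D$ be top dyads of $M$ and $A$. Suppose that $\mathcal T=\sigma_1(M)-\sigma_2(M)>0$ and $\|A-M\|\le\varepsilon$. Then, for every $s\in\mathbb R$,*
$$\|\widehat D-D\|\le\frac{2\varepsilon}{\mathcal T},\qquad \|s\widehat D-\sigma_1(M)D\|\le|s-\sigma_1(A)|+\frac{3\sigma_1(M)}{\mathcal T}\,\varepsilon .$$

Taking $M=\Delta_k^\star$ gives [LT, Theorem 4.1] with $C=2$ and $C'=3$. The hypothesis $\varepsilon\le\mathcal T/4$ made there is not needed.

### 4.2 The Leaky-ReLU gradient as a surrogate

**Lemma 4.2 (Nonlinear bias).** *If the sector condition holds at $W$ and $R=W^\star-W$, then*
$$\|\nabla\mathcal L_{\rm pop}(W)+\mu R\|\le(1-\alpha)^2C_0\theta_0\|R\|,\qquad C_0=\frac1{2\pi}\sqrt{1+\frac4{\pi^2}} .$$

**Lemma 4.3 (Sampling error).** *Fix any $W$, and let $R=W^\star-W$ and $\delta\in(0,1)$. If $\mathcal B$ has size $N\ge2\log(2/\delta)$, then with probability at least $1-\delta$,*
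$$\|\nabla\mathcal L_{\mathcal B}(W)-\nabla\mathcal L_{\rm pop}(W)\|\le8\sqrt{\frac{d\log(2/\delta)}N}\,\|R\| .$$

Lemma 4.2 is [LT, Lemma 4.3] with the same constant. For a fixed path of $T+1$ points, apply Lemma 4.3 at each point with failure probability $\delta/(T+1)$. This gives [LT, Lemma 4.4] with $C_1=2$ and $C_2=8$, since the logarithm there is the larger quantity $\log(10dm(T+1)/\delta)$.

Given $\gamma_k\ge0$, define
$$E_k=\Big\{\big\|\nabla\mathcal L_{\mathcal B_k}(W^{\langle k\rangle})-\nabla\mathcal L_{\rm pop}(W^{\langle k\rangle})\big\|\le\gamma_k\|R_k\|\Big\},\qquad \eta_k=\frac{(1-\alpha)^2C_0\theta_0+\gamma_k}{\mu}.$$

**Theorem 4.4 (Local residual-surrogate theorem).** *Suppose that $\mathcal T_k>0$ and that the sector condition holds at $W^{\langle k\rangle}$. Put $\varepsilon_k=\eta_k\|R_k\|+\|R_k-\Delta_k^\star\|$. On $E_k$,*
$$\|\widehat D_k-D_k^\star\|\le\frac{2\varepsilon_k}{\mathcal T_k},\qquad \|U_k-U_k^\star\|\le\varepsilon_{k,\rm amp}+\frac{3\sigma_1(\Delta_k^\star)}{\mathcal T_k}\,\varepsilon_k .$$
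*If $|\mathcal B_k|=N\ge2\log(2/\delta)$ and $\gamma_k\ge8\sqrt{d\log(2/\delta)/N}$, then $E_k$ has probability at least $1-\delta$ conditionally on the earlier stages.*

This contains [LT, Proposition 4.5], which additionally assumes $\varepsilon_k\le\mathcal T_k/4$.

### 4.3 Propagation through all stages

**Corollary 4.5 (All-stage certificate).** *Suppose that, for every $k\le r$, we have $\mathcal T_k>0$ and the sector condition holds at $W^{\langle k\rangle}$. Put $\rho_k=\sigma_1(\Delta_k^\star)/\mathcal T_k$, $d_1=0$, and*
$$d_{k+1}=\big(1+3\rho_k(1+\eta_k)\big)d_k+\varepsilon_{k,\rm amp}+3\rho_k\eta_k\|\Delta_k^\star\| .$$
*On $\bigcap_{k\le r}E_k$, we have $\|R_k-\Delta_k^\star\|\le d_k$ and $\|U_k-U_k^\star\|\le d_{k+1}-d_k$ for all $k\le r$. Moreover,*
$$\sqrt{2\mathcal L_{\rm pop}(W^{\langle r+1\rangle})}\le\Big\|\Delta-\sum_{k\le r}U_k\Big\|\le\Big(\sum_{j>r}\sigma_j(\Delta)^2\Big)^{1/2}+d_{r+1}.$$

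In the notation of [LT], $\rho_k\|\Delta_k^\star\|=\kappa_k^\star s_k^\star$. The corollary is therefore [LT, Theorem A.4] with $C'=3$, again without its quarter-gap hypothesis.

## 5 DISCUSSION

Parts of the original proof can also be shortened by quoting other published results. The table compares our proof with the original and with the shortest such alternative that we know.

| Step | Proof in [LT] | Using other published results | Proof here |
|---|---|---|---|
| Dyad | Weyl, Wedin, sign alignment, passage from vectors to dyads | Vu–Lei's lemma on a shifted symmetric dilation, then extraction of a block | Sum of two optimality inequalities |
| Bias | Half-space identity, arc-cosine kernel, differentiation of the kernel | Reduction to ReLU, then Tian's formula | Parity and one integral |
| Sampling | Orlicz norms, Isserlis, Bernstein, a net, a union bound over columns | A sub-exponential norm estimate, then Pinelis or Maurer–Pontil | Random signs and one Gaussian moment generating function |

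Every entry in the two middle columns relies on a result that needs its own proof. The last column is proved completely in Appendix A.

The saving over Vu & Lei is modest. The largest saving is in the sampling step. A sample gradient has rank one, so its Frobenius norm is of order at most $\sqrt d\,\|R\|$, however many columns it has. This is already the scale that the theorem requires, so individual directions never have to be examined.

## 6 LIMITATIONS AND FUTURE WORK

Our contribution is the proof. The result still assumes Gaussian inputs, noiseless labels, fresh batches, sector control and positive gaps, and the envelope $d_k$ can still grow geometrically. Dropping the quarter-gap hypothesis shortens the induction, but the dyad bound is informative only when $\varepsilon_k$ is small relative to $\mathcal T_k$.

Lemma 4.3 implies the rate stated in [LT]. An intermediate bound in their net argument has order $\sqrt{(d+\log(m/\delta))/N}$, which can be smaller than ours when $\delta$ is very small. It does not appear in the statements considered here, and we have not recovered it by our method. We also do not revisit the complementary results of [LT], such as the sharpness examples and the extensions to smooth activations and frozen features.

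## A PROOFS

### A.1 Proof of Theorem 4.1

Subtracting $\mathcal TD$ from $M$ lowers the coefficient of $D$ in the singular value decomposition from $\sigma_1(M)$ to $\sigma_2(M)$. Hence $D$ is still a top dyad of $M-\mathcal TD$. By (1),
$$\langle M-\mathcal TD,\,D-\widehat D\rangle\ge0,\qquad\langle A,\,\widehat D-D\rangle\ge0 .$$
Add these inequalities and use $\|D\|=\|\widehat D\|=1$:
$$\frac{\mathcal T}2\|\widehat D-D\|^2=\mathcal T\langle D,D-\widehat D\rangle\le\langle A-M,\widehat D-D\rangle\le\varepsilon\|\widehat D-D\| .$$
This proves the first bound. Equation (1) also gives $|\sigma_1(A)-\sigma_1(M)|\le\varepsilon$, so
$$\|s\widehat D-\sigma_1(M)D\|\le|s-\sigma_1(A)|+\varepsilon+\sigma_1(M)\|\widehat D-D\| .$$
The second bound follows because $\mathcal T\le\sigma_1(M)$. ∎

### A.2 Proof of Lemma 4.2

It suffices to prove the bound for one pair of columns $w,w^\star$ and then sum the squares. If $w=0$, the sector condition forces $w^\star=0$, and both sides vanish. Assume $w\ne0$, and put $p=x^\top w$ and $q=x^\top w^\star$. Then $p\neq0$ almost surely.

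**Parity.** Write $\phi(z)=az+b|z|$ with $a=(1+\alpha)/2$ and $b=(1-\alpha)/2$, so that $a^2+b^2=\mu$. The corresponding column of (2) is
$$\big(a(p-q)+b(|p|-|q|)\big)(a+b\operatorname{sgn}p)\,x .$$
The terms with coefficient $ab$ are odd in $x$ and have mean zero. The remaining terms sum to $\mu(p-q)x+2b^2qx\mathbf 1_{\{pq<0\}}$. The map $x\mapsto-x$ preserves $qx$ and exchanges the two halves of $\{pq<0\}$. The mean of the column is therefore
$$\mu(w-w^\star)+(1-\alpha)^2\psi,\qquad\psi=\mathbb E\big[qx\mathbf 1_{\{p<0<q\}}\big].$$

**The wedge.** If $w^\star=0$ or $\theta=\angle(w,w^\star)=0$, then $\psi=0$. Otherwise, identify the span of $w$ and $w^\star$ with $\mathbb C$ so that $w^\star=i\|w^\star\|$ and $w=ie^{i\theta}\|w\|$. The component of $x$ orthogonal to this plane is centered and independent of $(p,q)$, so it contributes nothing to $\psi$.

The component in the plane is $\varrho e^{it}$, where $t$ is uniform on $[0,2\pi)$ and independent of $\varrho$, and $\mathbb E\varrho^2=2$. Then $q=\|w^\star\|\varrho\sin t$ and $p=\|w\|\varrho\sin(t-\theta)$. The event $p<0<q$ is thus $0<t<\theta$, and
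$$\psi=\frac{\|w^\star\|}{2\pi}\int_0^\theta2e^{it}\sin t\,dt=\frac{i\|w^\star\|}{2\pi}\big(\theta-e^{i\theta}\sin\theta\big).$$
Multiplying by $e^{-i\theta}$ and taking the modulus gives
$$\|\psi\|=\frac{\|w^\star\|}{2\pi}\sqrt{\theta^2\sin^2\theta+(\sin\theta-\theta\cos\theta)^2}.$$
On $[0,\pi/2)$ we have $\sin\theta\le\theta\le\tan\theta$, and $\cos\theta\ge1-2\theta/\pi$ by concavity. Hence
$$0\le\sin\theta-\theta\cos\theta\le(1-\cos\theta)\sin\theta\le\tfrac2\pi\theta\sin\theta ,$$
so $\|\psi\|\le C_0\theta\|w^\star\|\sin\theta$. Finally, $\|w^\star\|\sin\theta$ is the distance from $w^\star$ to the line spanned by $w$. It follows that $\|\psi\|\le C_0\theta_0\|w-w^\star\|$. ∎

### A.3 Proof of Lemma 4.3

If $R=0$, all sample gradients vanish. Otherwise, put
$$Y=\frac{G(W,x)}{\sqrt d\,\|R\|},\qquad L=\log(2/\delta),\qquad t=\tfrac12\sqrt{L/N}.$$
The assumption on $N$ says that $4t^2\le1/2$.

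**One sample.** Let $r_j$ be the columns of $R$. Since $\phi$ is 1-Lipschitz and $|\phi'|\le1$, we have $|c_j|\le|x^\top r_j|$ in (2). Therefore
$$\|Y\|\le\frac{\|x\|}{\sqrt d}\cdot\frac{\|R^\top x\|}{\|R\|}\le\frac{\|x\|^2}{2d}+\frac{\sum_j(x^\top r_j)^2}{2\|R\|^2}.$$
The right side is a convex combination of squared standard Gaussians, with weights $1/(2d)$ and $\|r_j\|^2/(2\|R\|^2)$. Jensen's inequality does not require these variables to be independent. With $g\sim\mathcal N(0,1)$, it gives
$$\mathbb E\cosh(t\|Y\|)\le\mathbb E\cosh(tg^2)=\frac{(1-2t)^{-1/2}+(1+2t)^{-1/2}}2\le(1-4t^2)^{-1/2}\le e^{4t^2}. \tag{3}$$
The last two steps use that a mean is at most the root mean square, and that $1-u\ge e^{-2u}$ on $[0,1/2]$.

**Random signs.** Let $\xi_1,\dots,\xi_N$ be independent uniform signs, and let $y_1,\dots,y_N$ be fixed matrices. For an integer $n\ge0$, expand
$$\Big\|\sum_i\xi_iy_i\Big\|^{2n}=\Big(\sum_{i,j}\xi_i\xi_j\langle y_i,y_j\rangle\Big)^n .$$
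Every product of signs has mean $0$ or $1$. The expectation therefore cannot decrease when each $\langle y_i,y_j\rangle$ is replaced by $\|y_i\|\|y_j\|$. Dividing by $(2n)!$ and summing over $n$ gives
$$\mathbb E\cosh\Big\|\sum_i\xi_iy_i\Big\|\le\mathbb E\cosh\Big(\sum_i\xi_i\|y_i\|\Big)=\prod_i\cosh\|y_i\| . \tag{4}$$

**The batch.** Let $Y_1,\dots,Y_N$ be the values of $Y$ on the batch, and put $S=\sum_i(Y_i-\mathbb EY)$. Let $Y_i'$ be independent copies, and take the signs independent of both samples. The function $F(B)=\cosh(t\|B\|)$ is even and convex, and each $Y_i-Y_i'$ has a symmetric distribution. Hence
$$\mathbb EF(S/2)\le\mathbb EF\Big(\sum_i\frac{Y_i-Y_i'}2\Big)=\mathbb EF\Big(\sum_i\xi_i\frac{Y_i-Y_i'}2\Big)\le\mathbb EF\Big(\sum_i\xi_iY_i\Big).$$
Apply (4) conditionally with $y_i=tY_i$, and then use independence and (3). This bounds the right side by $e^{4Nt^2}=e^L$. Markov's inequality now gives
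$$\mathbb P\big(\|S\|>8\sqrt{NL}\big)\le\frac{e^L}{\cosh(2L)}\le2e^{-L}=\delta .$$
The lemma follows because $\nabla\mathcal L_{\mathcal B}(W)-\nabla\mathcal L_{\rm pop}(W)=\sqrt d\,\|R\|\,S/N$. ∎

### A.4 Proof of Theorem 4.4

On $E_k$, Lemma 4.2 and the triangle inequality give $\|A_k-R_k\|\le\eta_k\|R_k\|$. Hence $\|A_k-\Delta_k^\star\|\le\varepsilon_k$, and Theorem 4.1 yields both bounds.

After conditioning on the earlier stages, $W^{\langle k\rangle}$ is fixed and $\mathcal B_k$ is still an independent Gaussian sample. The probability statement is then Lemma 4.3. ∎

### A.5 Proof of Corollary 4.5

We have $R_1=\Delta_1^\star$. If $\|R_k-\Delta_k^\star\|\le d_k$, then $\varepsilon_k\le\eta_k\|\Delta_k^\star\|+(1+\eta_k)d_k$, so Theorem 4.4 gives $\|U_k-U_k^\star\|\le d_{k+1}-d_k$. The identity
$$R_{k+1}-\Delta_{k+1}^\star=(R_k-\Delta_k^\star)-(U_k-U_k^\star)$$
then gives $\|R_{k+1}-\Delta_{k+1}^\star\|\le d_{k+1}$, which completes the induction.

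Consequently, $R_{r+1}=\Delta-\sum_{k\le r}U_k$ has norm at most $\|\Delta_{r+1}^\star\|+d_{r+1}$, where $\|\Delta_{r+1}^\star\|^2=\sum_{j>r}\sigma_j(\Delta)^2$. Since $\phi$ is 1-Lipschitz,
$$2\mathcal L_{\rm pop}(W^{\langle r+1\rangle})\le\mathbb E\|R_{r+1}^\top x\|^2=\|R_{r+1}\|^2 .$$
This proves the remaining inequality. ∎
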